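# Limits on the number of knots in least squares spline comparison of curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhao, Bakoyannis, Lourens and Tu (2020) compare regression curves through the $L_2$ distance between B-spline fits. Their conditions allow any $K\asymp n^v$ knots whose largest spacing is $O(1/K)$. We determine how large $v$ can be for unconstrained least squares, with Gaussian errors, a uniform covariate and worst-case deterministic knots. For linear splines, the stochastic part of the squared error is $K^{2/\kappa+o(1)}/n$ rather than $K/n$, where $\kappa\approx0.7000$ solves $\pi\kappa=e\sin\pi\kappa$. The wild bootstrap test, with a fixed number of resamples, is consistent if $v<\kappa/2$. If $v>\kappa/2$, there are knots for which it cannot both hold its level and be consistent. For splines of order $m$, we bound the critical $v$ above and below by constant multiples of $m^{-2}$. For cubic splines it is less than $1/9$. Equally spaced knots can also fail: with a Beta(4,4) covariate and $n^{1/3}$ knots, the cubic spline statistic diverges under the null hypothesis. Proofs are given in the appendices.

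*Keywords:* Comparison of regression curves, Least squares splines, Total positivity, Wild bootstrap

## 1. Introduction

A natural way to compare two regression curves is to fit a spline to each group and measure the distance between the fits. Zhao et al. [1] calibrate this distance by a wild bootstrap. They state that the test is consistent whenever it has the correct asymptotic level, and that the fits converge at the optimal rate when $K\asymp n^{1/(2p+1)}$, where $p$ is the smoothness.

Their conditions are unusually weak. Neither the knot spacings nor the design density is bounded below, and the displayed sieve does not constrain the coefficients. Their statistic also evaluates the fit from one group at the design points of the other, so it depends on out-of-sample behavior.

We ask how far such a result can be taken. The obstacle comes from stretches with about one observation per knot. There the fit must interpolate, and the noise can be multiplied at every step. Long stretches of this kind are exponentially rare, but they amplify the noise exponentially. The balance is a power of $K$.

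For a uniform covariate and Gaussian errors, we find the worst-case exponent exactly for linear splines, and within an absolute constant factor for every order. We then derive the corresponding limits for the test and give an example with equally spaced knots.

## 2. Existing results for least squares splines

### 2.1. Regular knots and designs

When the ratio of the largest to the smallest knot spacing is bounded, and the design density is bounded above and below, the stochastic error is of order $K/n$ provided that $K\log n=o(n)$ [2, 3]. Cohen, Davenport and Leviatan [4] give a stability criterion for general linear spaces. All these arguments show that the empirical and population Gram matrices are comparable. That property fails under the conditions of [1].

### 2.2. Distribution-free results

Truncating the fit at a known bound on the regression function gives a stochastic error $O(K\log n/n)$ for all knots and designs [5, Theorem 11.3]. An example of Devroye, reported in [5], shows that untruncated piecewise linear fits are not universally consistent. Mourtada [6] shows that the minimax expected risk over a linear space is infinite when the design matrix can be singular. These results do not give the size of the untruncated error in probability.

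### 2.3. Spline interpolation

It is classical that spline interpolation can be unstable, and that splines with many zeros can grow exponentially [7, 8]. That work concerns deterministic sites. The principle that rare products of random multipliers produce power laws is due to Kesten [9]. Our lower bounds combine these two ideas. The upper bound for general order uses a new estimate of the inverse collocation matrix (Lemma 2). We know of no earlier determination of the exponents in Table 1.

**Table 1.** Stochastic part of the squared error.

| Source | Knots | Design | Fit | Order |
|---|---|---|---|---|
| [2, 3] | Bounded mesh ratio | Density bounded above and below | Least squares | $K/n$ |
| [5] | Any | Any | Truncated | $O(K\log n/n)$ |
| Theorem 1, $m=2$ | Worst case | Uniform | Least squares | $K^{2.857\ldots+o(1)}/n$ |
| Theorem 1, any $m$ | Worst case | Uniform | Least squares | $K^{\Theta(m^2)}/n$ |

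## 3. Curve comparison without a mesh ratio condition

### 3.1. The statistic and its calibration

We observe
$$Y_{ij}=g_i(X_{ij})+\epsilon_{ij},\qquad i=1,2,\quad j=1,\dots,n_i,$$
where the $X_{ij}$ are independent with law $P$ on $[0,1]$. Write $n=n_2$, $N=n_1+n_2$, and $\|\cdot\|$ for the $L_2(P)$ norm.

Fix an order $m\ge2$, so that $m=2$ is linear and $m=4$ is cubic. For a sample with B-spline design matrix $A$, we use the coefficients $A^+Y$, where $A^+$ is the Moore–Penrose inverse. The procedure of [1] is then as follows.

*Step 1.* Fit $\hat g_1$ and $\hat g_2$ to the two groups, and compute
$$T=\frac1N\sum_{j=1}^{n_1}\{\hat g_1(X_{1j})-\hat g_2(X_{1j})\}^2 .$$

*Step 2.* Fit $\hat g$ to the pooled data, with residuals $\hat\epsilon_{ij}$.

*Step 3.* For $b=1,\dots,n_B$, compute the statistic $T^{(b)}$ from the responses $\hat g(X_{ij})+V_{ij}^{(b)}\hat\epsilon_{ij}$. The multipliers are independent, have mean zero, and take the values $(1\pm\sqrt5)/2$.

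*Step 4.* Reject $g_1=g_2$ if $T$ exceeds the $\lceil(1-\alpha)n_B\rceil$th smallest $T^{(b)}$.

The number $n_B$ and the level $\alpha\in(0,1)$ are fixed. We use the following versions of the conditions in [1].

**C1.** The errors $\epsilon_{ij}\sim N(0,\sigma_i^2)$, $\sigma_i>0$, are independent of each other and of the covariates.

**C2.** Each $g_i$ has a bounded $p$th derivative, where $1\le p\le m$.

**C3.** The internal knots are deterministic and distinct. For some $v\in(0,1)$, their number is $K=O(n^v)$, and they divide $[0,1]$ into intervals of length $O(n^{-v})$.

**C4.** $n_1/N\to\lambda\in(0,1)$.

### 3.2. The worst-case rate of convergence

Let $U$ be uniform on $(0,1)$. Define $\kappa_m$ as the root in $(0,1/(m-1))$ of
$$E\,(U^{1-m}-1)^{\kappa}=e. \tag{1}$$
The root is unique, because the left side is convex in $\kappa$, equals one at zero, and diverges at $1/(m-1)$. For $m=2$ the equation is $\pi\kappa/\sin\pi\kappa=e$.

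For absolute constants $c_0\in(0,1/2]$ and $C_0<\infty$ supplied by the proofs, set
$$a_m=\max(2/\kappa_m,\;c_0m^2),\qquad b_2=2/\kappa_2,\qquad b_m=C_0m^2\quad(m\ge3).$$
Thus $a_2=b_2=2.857\ldots$, and $b_m/a_m$ is bounded in $m$.

**Theorem 1.** *Assume C1, C2 and C4, and let $P$ be uniform.*

*(i) For every knot sequence satisfying C3 and every $\gamma>b_m$,*
$$\|\hat g_i-g_i\|^2=O_p(K^{\gamma}/n+K^{-2p}).$$

*(ii) For each $v\in(0,1)$ there is a knot sequence satisfying C3 such that, for every $\gamma<a_m$, with probability tending to one,*
$$\|\hat g_2-g_2\|^2\ge K^\gamma/n .$$
*This holds simultaneously for all least squares solutions, including when $g_2=0$.*

The error in (ii) occurs on intervals where the least squares fit is unique. It cannot be removed by choosing a different generalized inverse.

### 3.3. The range of consistency of the test

**Theorem 2.** *Assume C1–C4, and let $P$ be uniform.*

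*(i) If $v<1/b_m$, then $T\to\lambda\|g_1-g_2\|^2$ and $T^{(b)}\to0$ in probability. Hence the power tends to one at every fixed alternative.*

*(ii) Let $v>1/a_m$, and use the knots constructed for Theorem 1(ii). If $g_1=g_2$ on some interval $[0,\delta]$, $\delta>0$, then the rejection probabilities at $(g_1,g_2)$ and at $(g_2,g_2)$ differ by $o(1)$. The same holds if Step 4 uses any deterministic critical values.*

In (ii), the curves may differ by any fixed amount outside $[0,\delta]$. The level assumption and the conclusion of Theorem 1 in [1] therefore cannot both hold for these fits. For linear splines, the two parts meet at $v=\kappa_2/2\approx0.3500$. Part (i) concerns power only and does not assert that the bootstrap has the correct level.

## 4. Examples

### 4.1. The recommended number of knots

We have
$$a_m>2m+1\qquad(m\ge4). \tag{2}$$
To see this, put $k=m-1$ and $\kappa=2/(2m+1)$. The binomial series gives $(1-w)^\kappa\ge1-\kappa w-(1-\kappa)w^2$ on $[0,1]$. Hence
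$$\int_0^1u^{-k\kappa}(1-u^k)^\kappa\,du\ge\frac{2k+3}{3}-\frac{1+\kappa}{2k}\ge3-\frac{11}{54}>e,$$
so $\kappa_m<\kappa$.

Consequently, for cubic and higher splines and every $p\le m$, the choice $v=1/(2p+1)$ admits knots for which the estimation error diverges.

### 4.2. Equally spaced knots

A design density that vanishes at an endpoint has the same effect as unevenly spaced knots.

**Theorem 3.** *Assume C1, C2 and C4. Use $\lceil n^v\rceil$ equally spaced knots, $0<v<1$. Let $P$ have a density with $f(x)\sim cx^\beta$ as $x\downarrow0$, where $c,\beta>0$ and $w=v-(1-v)/\beta>0$. For every $\gamma<a_m$, with probability tending to one, all least squares solutions satisfy*
$$\|\hat g_2-g_2\|^2\ge n^{\gamma w-1},\qquad T\ge n^{\gamma w-1}.$$

The unpenalized simulations in [1] use cubic splines with $n^{1/3}$ knots. If these knots are equally spaced and the covariate is Beta(4,4), then $\beta=3$ and $w=1/9$. By (2), $T\to\infty$ in probability even when $g_1=g_2=0$.

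## 5. Discussion

For least squares splines, a restriction on the smallest spacings does more than simplify proofs. Without one, the number of knots that can be guaranteed safe falls from nearly $n$ to $n^{\Theta(1/m^2)}$, even for a uniform covariate.

The lower bounds concern unconstrained, unpenalized fits. They do not cover penalized splines, or a reading of [1] in which the sieve itself is uniformly bounded. Truncation restores the usual estimation rate up to a logarithm [5]. Our results are asymptotic and do not identify the sample sizes at which the instability becomes common. The exact exponent for $m\ge3$, and its counterpart for surfaces, remain open.

# Appendices

Put $k=m-1$. A *cell* is an interval between consecutive knots, and "whp" means with probability tending to one. For vectors, $|\cdot|$ is the Euclidean norm. Constants may depend on the fixed parameters unless they are called absolute. We use the following facts.

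**(F1)** Every minor of a B-spline collocation matrix at increasing sites is nonnegative, and it is positive exactly when its diagonal entries are positive [10]. By Hadamard's inequality for totally nonnegative matrices, it is at most their product. A combination of $L$ B-splines has at most $L-1$ sign changes [11].

**(F2)** If $s=\sum c_jB_j$, then $\max|c_j|\le m2^m\sup|s|$ [12]. Also $|c_j|\le C_m\sup_I|s|$, where $I$ is the longest cell in the support of $B_j$. The latter follows from the de Boor–Fix formula [11] and Markov's polynomial inequality.

**(F3)** The Lebesgue $L_2$ projection onto splines of order $m$ is bounded in the supremum norm, uniformly in the knots [13]. Under C2 and C3, the projection $s_0$ of $g$ therefore satisfies $\sup|g-s_0|=O(K^{-p})$.

**(F4)** Suppose that $J$ terms of a sum of independent variables each put mass at most $1-c$ on every interval of length $h$. Then the sum puts mass $O((cJ)^{-1/2})$ on every such interval [14].

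We also use that an i.i.d. sample, restricted to a set of probability $o(1)$, is within total variation distance $o(1)$ of the Poisson process with the same intensity.

## A. Proofs of the lower bounds

### A.1. Growth of splines with random zeros

Let $x_1<\dots<x_L<L+1$ satisfy $j<x_j<j+m$. By (F1), there is a unique spline $s_x$ on $[0,L+1]$, with knots $1,\dots,L$, that equals $y^k$ for $y\in[0,1]$ and vanishes at every $x_j$.

**Lemma 1.** *Let $0<\gamma<a_m$. For all large $u$ there is $L=O(\log u)$ such that the following has probability at least $u^{-2/\gamma}$. A unit Poisson process has exactly $L$ points in $(1,L+1)$, they satisfy $j<x_j<j+m$, and $\max_{[L,L+1]}|s_x|\ge u$.*

*Proof. The case $\gamma<2/\kappa_m$.* With probability $e^{-L}$, each cell contains exactly one point $x_j=j+U_j$. The $U_j$ are then independent and uniform. Put $W_j=U_j^{-k}-1$.

Suppose that the Taylor coefficients $\alpha_0,\dots,\alpha_{k-1}$ of $(-1)^{j-1}s_x$ at $j$ are nonnegative, as they are for $j=1$. At $j+y$, $0\le y\le1$, this function equals
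$$\sum_{l<k}\alpha_ly^l-dy^k,\qquad d=\sum_{l<k}\alpha_lU_j^{l-k}\ge\sum_{l<k}\alpha_l .$$
The $i$th Taylor coefficient of its negative at $y=1$ is $d\binom ki-\sum_l\alpha_l\binom li\ge0$. For $i=0$, this is at least $\alpha_0W_j$. By induction, $|s_x(L+1)|\ge\prod_jW_j$.

Tilt the law of each $W_j$ by the density $W_j^{\kappa_m}/e$. The tilted mean $\mu$ of $\log W_j$ is finite, and it is positive by (1) and convexity. The law of large numbers gives, for small $\varepsilon>0$ and large $L$,
$$e^{-L}\Pr\Big\{\prod_jW_j\ge e^{(\mu-\varepsilon)L}\Big\}\ge\tfrac12e^{-\kappa_m(\mu+\varepsilon)L}.$$
Take $L=\lceil\log u/(\mu-\varepsilon)\rceil$ and $\varepsilon$ small.

*The case $\gamma<c_0m^2$.* By decreasing $c_0$, we may assume that $m$ exceeds a large absolute constant. Let $B$ be the cardinal B-spline on $[0,m]$. By Cramer's rule, the coefficient of $B(\cdot-L)$ in $s_x/k!$ has absolute value
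$$R(x)=\frac{\det[B(x_i-j+1)]_{i,j=1}^L}{\det[B(x_i-j)]_{i,j=1}^L}.$$

This ratio is nonincreasing in each $x_i$. Indeed, let $x'$ be obtained by moving $x_i$ to the right, keeping the order and the constraint $x_i'<i+m$. Form the square collocation matrix of $B,\dots,B(\cdot-L)$ at all $L+1$ sites. Apply the Desnanot–Jacobi identity to the rows $x_i,x_i'$ and the first and last columns. It expresses $R(x)-R(x')$, multiplied by the two positive denominators, as a product of two minors. These are nonnegative by (F1).

Choose $r\in m/2+\mathbb Z$ with $k/12-1<r\le k/12$, and put $D_z=\det[B(i-j+z)]_{i,j=1}^L$. If $0<x_j-j\le r$ for all $j$, then $R(x)\ge D_{z+1}/D_z$ for $z=r,\dots,m/2-1$. Therefore
$$R(x)^{m/2-r}\ge D_{m/2}/D_r .$$
By (F1), $D_r\le B(r)^L\le(r^k/k!)^L\le4^{-kL}$. The symmetric Toeplitz matrix defining $D_{m/2}$ has symbol
$$\sum_{l\in\mathbb Z}\left(\frac{\sin(\omega/2+\pi l)}{\omega/2+\pi l}\right)^m\ge(2/\pi)^m-4\pi^{-m}\ge2^{-m},\qquad0\le\omega\le\pi.$$
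Here we kept the term $l=0$, dropped the nonnegative term $l=-1$, and bounded the rest. Thus $D_{m/2}\ge2^{-mL}$ and $R(x)\ge4^L$. By (F2), $\max_{[L,L+1]}|s_x|\ge c_m4^L$.

For a Poisson process, $x_j-j$ is a random walk with centered exponential steps. By Donsker's theorem, from any point of $[r/3,2r/3]$ it stays in $(0,r)$ for $\lceil r^2\rceil$ steps and ends in $[r/3,2r/3]$, with probability at least an absolute constant.

We also require it to enter this interval at its first step, to finish in $(0,1)$ during $\lceil r\rceil$ final steps within $(0,r)$, and to have no further point before $L+1$. These requirements cost a factor depending only on $m$. For $L$ in an arithmetic progression, the whole event thus has probability at least $c_m'e^{-CL/m^2}$, with $C$ absolute. Take $L=\log_4u+O(1)$. ∎

### A.2. Proofs of Theorem 1(ii) and Theorem 3

Suppose that $M$ consecutive cells have a common length $h$, that $nhf\to1$ uniformly on them, and that $n^{\varepsilon}\le M=o(n)$ for some $\varepsilon>0$. In units of $h$, we may treat the two designs there as independent Poisson processes, with intensities $1+o(1)$ for group 2 and $\lambda/(1-\lambda)+o(1)$ for group 1.

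Fix $0<\gamma<\gamma_1<\gamma_2<a_m$. Put $u=M^{\gamma_1/2}$, and take $L$ from Lemma 1 for $\gamma_2$. Divide the region into translates of $[-m,L+1+m]$, called blocks, each with *core* $[0,L+1]$. Call a block *unstable* if:

1. neither group has a point in the block outside the core;
2. group 2 has exactly $m$ points in $(0,1)$, and its other points satisfy the event of Lemma 1;
3. group 1 has at most $\log^2n$ points in the core, including a point $x_*\in(L,L+1)$ with $|s_x(x_*)|\ge u/2$.

By Markov's polynomial inequality, the admissible set for $x_*$ has length at least $1/(4k^2)$. Changing the intensity from $1$ to $1+o(1)$ costs a factor $e^{o(L)}$. Each block is therefore unstable with probability at least $M^{-\gamma_1/\gamma_2-o(1)}$. There are $M^{1-o(1)}$ independent blocks, so the number of unstable blocks tends to infinity in probability.

In an unstable block, the $L+m$ B-splines that meet the core vanish at all observations outside it. They give a separate diagonal block in each of the three design matrices. For group 2 this block is square and, by (F1), nonsingular. Every least squares fit to group 2 thus equals the interpolant $\sum_lY_l\varphi_l$ on the core, where the $\varphi_l$ are the Lagrange splines.

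The spline $s_x$ is a combination of the first $m$ of the $\varphi_l$, with coefficients in $[0,1]$. Hence some $\varphi_l$ has
$$|\varphi_l(x_*)|\ge u/(2m),\qquad\|\varphi_l\|\ge cu/\sqrt n, \tag{3}$$
where $\varphi_l$ is extended by zero outside the core.

Condition on everything except the corresponding response $Y_l$. Then $\hat g_1(x_*)-\hat g_2(x_*)$ and $\sqrt n\langle\hat g_2-g_2,\varphi_l\rangle/\|\varphi_l\|$ are normal with standard deviations at least $cu$. Neither depends on the choice of least squares solutions. Whp,
$$\min\{NT,\;n\|\hat g_2-g_2\|^2\}\ge M^{\gamma_1}/\log n. \tag{4}$$

For Theorem 1(ii), let $M=\lceil n^v\rceil$. Place knots at $1/n,\dots,M/n$, then a cluster of $m$ knots within the next $n^{-3}$, and then $M$ equally spaced knots in the remaining interval. These satisfy C3 with $K=2M+m$, and (4) gives the claim.

For Theorem 3, choose $\xi$ with $cn\xi^\beta=K+1$. Apply (4) to the cells in $[\xi,\xi(1+1/\log n)]$, whose number is of order $n^w/\log n$. ∎

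### A.3. Proof of Theorem 2(ii)

Choose $\gamma_1$ with $\gamma_1v>1$, so that $u^2/n$ grows as a power of $n$. Generate the data under $(g_1,g_2)$ and $(g_2,g_2)$ with the same covariates, errors and multipliers.

Whp the knot cluster contains no observation. No B-spline reaches both sides of it, so all fits separate into a left and a right part. Write $T=T_-+T_+$ and $T^{(b)}=T_-^{(b)}+T_+^{(b)}$ accordingly. For large $n$, the left parts are identical under the two hypotheses.

On the right, the empirical norms of the two groups are comparable on splines, by (8) below. Projections do not increase Euclidean norms, and the multipliers are bounded. Hence $T_+$ and $T_+^{(b)}$ are $O_p(1)$ under both hypotheses. The decision depends only on the signs of $T-T^{(b)}$, so it suffices to prove that
$$\Pr\{|T_--T_-^{(b)}|\le\log n\}\to0. \tag{5}$$

An unstable block contributes to $NT$ a nonnegative quadratic form $Q(Y)=\sum q_{ll'}Y_lY_{l'}$ in its $\nu\le2\log^2n$ responses. This form vanishes on the values of any spline. Therefore $Q(\hat\epsilon)=Q(Y)$, and the bootstrap contribution is $Z=Q(V\hat\epsilon)$, with the product taken coordinatewise.

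We have $V_l^2=1+V_l$, and the variables $V_l$ and $V_lV_{l'}$, $l<l'$, are orthonormal. Given the data,
$$\operatorname{Var}Z\ge\sum_l(q_{ll}\hat\epsilon_l^2)^2\ge Q(Y)^2/\nu^3 .$$
The last step uses $Q(\hat\epsilon)\le\nu\sum_lq_{ll}\hat\epsilon_l^2$.

Let $Z'$ be a conditionally independent copy. The difference $Z-Z'$ is a polynomial of degree two in independent multipliers, so hypercontractivity gives $E(Z-Z')^4\le C\{E(Z-Z')^2\}^2$. By the Paley–Zygmund inequality, $(Z-Z')^2\ge\operatorname{Var}Z$ with probability bounded away from zero.

By (3), the number of unstable blocks with $Q(Y)\ge u^2/\log n$ tends to infinity in probability. For each of them, $Z$ puts mass at most $1-c$ on every interval of length $2N\log n$. Given the data, these contributions are independent of each other and of the rest of $T_-^{(b)}$. Now (F4) gives (5).

For deterministic critical values, condition on everything except the response $Y_l$ in (3). Then $T_-$ is a quadratic in this normal variable, with leading coefficient at least $cu^2/N$. Its probability of lying in any given interval of length $2\log n$ is $O(\sqrt{N\log n}/u)=o(1)$. ∎

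## B. The inverse of a collocation matrix

Let $B_1,\dots,B_L$ have knots $t_1\le\dots\le t_{L+m}$. Let $x_1<\dots<x_L$ satisfy $t_j<x_j<t_{j+m}$, and put $\Phi=[B_j(x_i)]$. Write $D=t_{L+m}-t_1$, and let $\eta>0$ be the least distance from a site to another site or to a knot. Define
$$\rho=\sum_{j<L}\log\frac{x_{j+1}-t_j}{x_j-t_j},\qquad\rho'=\sum_{j>1}\log\frac{t_{j+m}-x_{j-1}}{t_{j+m}-x_j}.$$

**Lemma 2.** *For an absolute constant $C$, every entry of $\Phi^{-1}$ is bounded in absolute value by*
$$\exp\{Cm(1+\log(D/\eta)+\rho+\rho')\}.$$

*Proof.* By continuity, assume that the knots are distinct. Put $x_0=t_1$ and $x_{L+1}=t_{L+m}$. Let $s$ be the combination of $B_1,\dots,B_L$ that equals one at $x_i$ and zero at the other sites. By (F2), it suffices to bound $\sup|s|$. Since $\Phi$ is invertible, an arbitrarily small perturbation of $s$ can give any desired signs at the other sites while keeping $s(x_i)=1$.

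*Step 1: $|s|\le1$ on $[x_{o-1},x_o]$ for some $o\in\{i,i+1\}$.*

Otherwise there are $z_-\in(x_{i-1},x_i)$ and $z_+\in(x_i,x_{i+1})$ with $|s(z_\pm)|>1$. Perturb $s$ so that it alternates in sign along $x_1,\dots,x_{i-1},z_-$, and also along $z_+,x_{i+1},\dots,x_L$.

This gives $L+1$ disjoint open intervals, in each of which $|s|$ exceeds its values at both endpoints. Hence $s'$ has at least $L+1$ sign changes. But $s'$ is a combination of $L+1$ B-splines of order $m-1$, contradicting (F1).

*Step 2: if $i\le j\le L$, $t_j<a\le z\le x_{j+1}$, and $a$ is not a knot, then*
$$|s(z)|\le Q_a(z):=\sum_{l=0}^k|s^{(l)}(a)|\frac{(z-a)^l}{l!}. \tag{6}$$

Suppose, after a change of sign, that $s(z)>Q_a(z)$. Perturb $s$ so that it also alternates along $z,x_{j+1},\dots,x_L$. The function $s-Q_a$ and its first $k$ derivatives are nonpositive at $a$. We can therefore find $z=z_0>z_1>\dots>z_k>a$ with
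$$s^{(l)}(z_l)>Q_a^{(l)}(z_l)\ge0.$$
In particular $s^{(k)}(z_k)\ne s^{(k)}(a)$, so $(a,z_k)$ contains a knot.

We claim that $s^{(l)}$ alternates at $L-j+l+1$ points starting with $z_l$. This holds for $l=0$. If it holds for some $l<k$, take one point in each gap between these points, and one between the last point and $t_{L+m}$, where $s^{(l)}$ vanishes. They can be chosen so that $s^{(l+1)}$ alternates along them, beginning with a negative sign. Adding $z_{l+1}$ proves the claim.

Thus $s^{(k)}$ changes sign at least $L-j+k$ times after $z_k$, each time at a knot. So $(a,t_{L+m})$ contains at least $L-j+m$ knots. Since $a>t_j$, it contains at most $L-j+m-1$, a contradiction.

*Step 3: if an interval $I$ of length $h$ contains at most $m$ knots, then some non-knot $a\in I$ satisfies*
$$Q_a(a+w)\le C^m(w/h)^m\sup_I|s|\qquad(w\ge h), \tag{7}$$
*with $C$ absolute.*

Expand $s$ on $I$ in B-splines with $m$-fold end knots. There are at most $3m$ knots, counted with multiplicity. By the Hardy–Littlewood maximal inequality, we can choose $a$ so that every interval $J\ni a$ contains at most $12m|J|/h$ of them.

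In the B-spline differentiation formula, the $l$th differentiation takes differences of coefficients and multiplies them by $(m-l)/|J|$. For coefficients active at $a$, the interval $J$ contains $a$ and at least $m-l+1$ knots. With (F2), this gives
$$|s^{(l)}(a)|\le m2^m(24m/h)^l\sup_I|s|.$$
Summation proves (7).

*Step 4: iteration.* We bound $s$ to the right of $x_{o-1}$. The bound to the left of $x_o$ follows by reflection. We may assume $o\le L$.

Put $F_j=\sup_{[x_{o-1},x_j]}|s|$, so that $F_o\le1$. For $o\le j\le L$, put
$$\tau_j=\max(t_j,x_{o-1}),\qquad y_j=x_j-\tau_j\in[\eta,D],\qquad r_j=\log\frac{x_{j+1}-\tau_j}{y_j}.$$
The terms with $\tau_j=x_{o-1}$ telescope, so $\sum r_j\le\rho+2\log(D/\eta)$.

Start with $j=L$, and let $l\ge o$ be the least index with $x_l-\tau_j\ge y_j/2$. The interval $(\tau_j,x_l)$ lies in $(t_j,t_{j+m})$. By (6) and (7),
$$F_{j+1}\le(2C)^me^{mr_j}F_l .$$
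Stop if $l=o$, and otherwise repeat with $j'=l-1$.

To count the repetitions, put $\sigma=r_{j'}+\dots+r_{j-1}$. The minimality of $l$ and the monotonicity of $\tau$ give
$$y_j/2<x_j-x_{j'}\le y_{j'}(e^\sigma-1).$$
Since $2(e^\sigma-1)\le2\sigma e^\sigma\le e^{3\sigma-1}$, it follows that $1\le3\sigma+\log(y_{j'}/y_j)$. Summing, the number of repetitions is at most $3\sum r_j+\log(D/\eta)$. Multiplying the bounds on $F$ completes the proof. ∎

## C. Proofs of the upper bounds

Here $P$ is uniform. The matrix $A$ is the design matrix of either group or of the pooled sample, and $n'$ is its number of rows.

### C.1. Long and short cells

Put $\ell=\log^2n$. A cell is *long* if its length is at least $\ell/n$, and *short* otherwise. A B-spline is long if its support contains a long cell, and short otherwise.

By Bernstein's inequality and a union bound, whp every short cell contains $O(\ell)$ observations, and
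$$\frac{n'}2\int_Iq^2\le\sum_{X_j\in I}q(X_j)^2\le2n'\int_Iq^2 \tag{8}$$
for every long cell $I$ and every polynomial $q$ of degree less than $m$. We work on this event for all three samples.

For $s=\sum c_jB_j$, define
$$|c|_*^2=\sum_jc_j^2\,(n\,|\mathrm{supp}\,B_j|+\ell).$$
Since $s^2\le\sum c_j^2B_j$, both $n\|s\|^2$ and $|Ac|^2$ are $O(|c|_*^2)$, for each choice of $A$. Conversely, (F2) and (8) give
$$|c_{\rm long}|_*^2\le C|Ac|^2,\qquad|c|_*^2\le C(|Ac|^2+\ell|c|^2), \tag{9}$$
where $c_{\rm long}$ retains the coefficients of the long B-splines.

### C.2. The generalized inverse

**Lemma 3.** *For every $\gamma>b_m$, the Frobenius norm satisfies $\|A^+\|_F^2=O_p(K^\gamma)$.*

If $AGA=A$, then $A^+=A^+AGAA^+$, so $\|A^+\|_F\le\|G\|_F$. It therefore suffices to bound some generalized inverse.

*Proof for $m=2$.* Given $y$ in the range of $A$, construct a preimage $Gy$ as follows.

In a cell with at least two observations, use the first two in sample order to recover both endpoint coefficients. The weights are at most $1/|U-U'|$, where $U,U'$ are their relative positions.

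In a cell with exactly one observation, use
$$c_{\rm right}=y/U-(U^{-1}-1)c_{\rm left}$$
or its mirror image. Propagate through each maximal run of such cells, starting from an adjacent cell with several observations if there is one. Otherwise start with a zero coefficient at the left end. Keep the first value assigned to each coefficient, and set unassigned coefficients to zero. Then $AGA=A$.

Every nonzero entry of $G$ is bounded by a product $ZW_1\cdots W_q$, $q\ge0$. The factor $Z$ comes from one cell, and is $1/|U-U'|$ or $1/\min(U,1-U)$. The $W_l$ come from an adjacent string of $q$ cells with one observation each. Given the cell counts, the factors are independent and $W_l\sim U^{-1}-1$. For each $q$ there are $O(K)$ possible positions.

Cells of lengths $h_1,\dots,h_q$ each contain exactly one observation with probability at most
$$\prod_{l=1}^qn'h_le^{-(n'-q)h_l}\le\left(\frac{n'}{e(n'-K-1)}\right)^q .$$
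For $0<\kappa<\kappa_2$, we have $EZ^\kappa<\infty$ and $EW_1^\kappa<e$. Summing a geometric series gives $E\sum|G_{jl}|^\kappa=O(K)$. Hence
$$\|G\|_F^2\le\Big(\sum|G_{jl}|^\kappa\Big)^{2/\kappa}=O_p(K^{2/\kappa}).\qquad∎$$

*Proof for general $m$.* A *window* is a nonsingular square submatrix of $A$ formed by consecutive ordered design points and consecutive short B-splines. Let $\Gamma$ be the maximum of one and the absolute values of all entries of inverses of windows.

*Step 1: whp, $\Gamma\le K^{Cm^2}$ with $C$ absolute.*

Rescale lengths by $n'$. The short cells have total probability $O(K\ell/n)=o(1)$, so we may treat their design points as part of a unit Poisson process.

Index a window as in Appendix B. If $m<a<b\le L$, then the number of design points in $(t_a,t_b)$ differs from $b-a$ by less than $m$. A Poisson variable of any mean takes the value $j$ with probability at most $(2\pi j)^{-1/2}$. For $b-a=9m^2$, the required count therefore has probability at most $2m/\sqrt{16\pi m^2}<1/e$.

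Use $\lceil2\log K\rceil$ disjoint intervals of this kind, and a union bound over the first column. Whp all windows have $L\le L_0=Cm^2\log K$. They then have $D=O(\ell L_0)\le K$. A first-moment bound also gives $\eta\ge K^{-2}$ for all windows, whp.

To bound $\rho$, let $\theta=1/(8m)$ and define operators on $L_2(\mathbb R)$ by
$$(S_j\psi)(x)=1\{x>t_j\}\int_x^\infty e^{-(x'-x)}\left(\frac{x'-t_j}{x-t_j}\right)^\theta\psi(x')\,dx'.$$
Translate $t_j$ to zero. For smooth $\psi$ with compact support in $(0,\infty)$, the function $\phi=S_j^*\psi$ vanishes near zero, decays exponentially, and satisfies $\psi=\phi'+(1-\theta/y)\phi$. Integration by parts and Hardy's inequality $\int\phi'^2\ge\int\phi^2/(4y^2)$ give
$$\int\psi^2\ge\int\left\{1-\frac{2\theta}y+\frac{(1/2-\theta)^2}{y^2}\right\}\phi^2\ge\left\{1-\frac{\theta^2}{(1/2-\theta)^2}\right\}\int\phi^2 .$$
Consequently $\|S_j\|\le e^{4\theta^2}$, wherever the knots are.

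Fix the first column and the size $L\le L_0$, and let $\chi$ be the indicator of $(t_1,t_{L+m})$. The spacings of a Poisson process are independent exponentials. Thus the expected sum of $e^{\theta\rho}$ over the corresponding windows is at most
$$\langle\chi,S_1\cdots S_{L-1}\chi\rangle\le De^{4\theta^2L_0}\le K^C .$$
By Markov's inequality and a union bound, whp all windows have $\rho\le Cm\log K$. Reflection gives the same bound for $\rho'$. Lemma 2 completes the step.

*Step 2: reduction to windows.* This is a banded version of the Dulmage–Mendelsohn decomposition [15].

Let $A_0$ consist of the short columns of $A$, with ordered rows and with zero rows and columns removed. The support of each row is an interval, whose endpoints are nondecreasing in the row index. The same holds for columns. A matching of nonzero entries can therefore be rearranged in increasing order. By (F1), a square submatrix is nonsingular exactly when it has a perfect matching.

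For a set $I$ of rows, let $\mathcal N(I)$ be the union of their supports. Hall's theorem shows that a minimal dependent set of rows, in any submatrix, satisfies
$$|\mathcal N(I)|=|I|-1. \tag{10}$$
Such a set spans all vectors supported on $\mathcal N(I)$.

Suppose that the coordinate vector $\mathbf e_j$ lies in the row space of $A_0$. Choose a shortest interval $\mathcal R$ of rows whose span contains it. We claim that $\mathcal R$ is independent.

Otherwise it contains a minimal dependent set $I$, with last row $i$. Suppose first that $j$ is not to the right of the support of row $i$. In a representation of $\mathbf e_j$, the total contribution of the rows after $i$ vanishes on both sides of that support. It therefore lies in the span of $I$. Row $i$ is itself spanned by the rest of $I$, so the rows before $i$ suffice, a contradiction. If $j$ is to the right, apply the mirror argument to the first row of $I$.

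Now let $I\subset\mathcal R$ be the rows used in the unique representation of $\mathbf e_j$. They include the first and last rows of $\mathcal R$. They become minimally dependent when column $j$ is deleted, so (10) gives $|\mathcal N(I)|=|I|$.

By uniqueness, the bipartite graph of their nonzero entries is connected. Hence $\mathcal N(I)$ is an interval containing the supports of all rows of $\mathcal R$. Independence forces $I=\mathcal R$.

The resulting square matrix is a window. Indeed, by connectedness, the supports of its B-splines cover an interval of short cells, and no intervening row or column of $A$ was removed in forming $A_0$. The representation of $\mathbf e_j$ is a row of its inverse, so its coefficients are at most $\Gamma$ in absolute value. The same argument applies to the transpose.

Let $\Pi_1$ and $\Pi_2$ be the coordinate projections onto those coordinate vectors that lie in the row space and in the column space of $A_0$, respectively. We have found $G_1,G_2$, with entries bounded by $\Gamma$, such that
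$$G_1A_0=\Pi_1,\qquad A_0G_2=\Pi_2.$$
A row not selected by $\Pi_2$ belongs to a minimal dependent set. By (10), its support is selected by $\Pi_1$. Thus $(\mathrm{Id}-\Pi_2)A_0(\mathrm{Id}-\Pi_1)=0$, which says that
$$G_1+G_2-G_2A_0G_1$$
is a generalized inverse of $A_0$. The dimensions of $A_0$ are $O(K\ell)$, so this inverse has norm at most $K^C\Gamma^2$, with $C$ absolute.

Finally, let $y=Ac$. By (9), both $|c_{\rm long}|$ and $|Ac_{\rm long}|$ are $O(|y|)$. Applying the inverse just constructed to $y-Ac_{\rm long}$ yields a preimage of $y$ with norm at most $K^{Cm^2}|y|$. Since $A^+y$ is the shortest preimage and $A$ has rank at most $K+m$, the lemma follows for a suitable $C_0$. ∎

### C.3. Proof of Theorem 1(i)

Let $s_0$ be the $L_2$ projection of $g=g_i$, with coefficient vector $c^0$. By (F2) and (F3), $|c^0|^2=O(K)$. Put $R=g-s_0$ and $H=AA^+$. We first show that
$$|HR(X)|=O_p(\sqrt{K\ell}\,K^{-p})=o_p(1). \tag{11}$$

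The left side is the supremum of $\sum_jR(X_j)s(X_j)$ over splines with $|Ac|=1$. By the Cauchy–Schwarz inequality, the short cells contribute $O(\sqrt{K\ell}\sup|R|)$.

On each long cell, expand $s$ in $L_2$-orthonormal polynomials $\phi$. By (8), the vector of all these coefficients has norm $O(n^{-1/2})$. The centered sums $\sum_jR(X_j)\phi(X_j)-n'\int R\phi$ have total variance $O(nK\sup|R|^2)$. They therefore contribute $O_p(\sqrt K\sup|R|)$, uniformly in $s$.

It remains to bound the integrals. Let $s_{\rm long}$ have coefficients $c_{\rm long}$, so that it equals $s$ on the long cells. Orthogonality of $R$ to all splines, and (9), give
$$n'\left|\int_{\rm long}Rs\right|=n'\left|\int_{\rm short}Rs_{\rm long}\right|=O(\sqrt{K\ell}\sup|R|).$$
Together with (F3), this proves (11).

Now
$$\hat c-c^0=A^+\epsilon+A^+HR(X)+(A^+A-\mathrm{Id})c^0 .$$
By (11), $|A(\hat c-c^0)|^2=O_p(K)$. By Lemma 3, $|\hat c-c^0|^2=O_p(K^\gamma)$ for every $\gamma>b_m$. Since $K\asymp n^v$, logarithmic factors can be absorbed into $\gamma$, and (9) yields
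$$|\hat c-c^0|_*^2=O_p(K^\gamma). \tag{12}$$
Combining (12) with (F3) proves the result. ∎

### C.4. Proof of Theorem 2(i)

Choose $\gamma>b_m$ with $\gamma v<1$. The norm $|\cdot|_*$ controls the values of a spline on both designs. Thus (12), (F3) and the law of large numbers give $T\to\lambda\|g_1-g_2\|^2$ in probability.

Randomly permute the pooled sample, and let $z_l$ indicate membership of group 1. With $\lambda_n=n_1/N$ and $\bar g=\lambda_ng_1+(1-\lambda_n)g_2$, write
$$Y_l=\bar g(X_l)+\zeta_l,\qquad\zeta_l=(z_l-\lambda_n)(g_1-g_2)(X_l)+\epsilon_l .$$
If the labels were independent Bernoulli$(\lambda_n)$ variables, the $\zeta_l$ would be independent, centered and uniformly sub-Gaussian given $X$. Conditioning on $\sum z_l=n_1$ multiplies probabilities by at most $N+1$. Hence, for any vector $w$ determined by $X$,
$$|w^\top\zeta|\le C|w|\sqrt{\log n}$$
except with probability $O(n^{-2})$.

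Apply this to the rows of the pooled matrices $\mathrm{Id}-H$ and $A^+$, and use (11) for $\bar g$. The pooled residuals and coefficients then satisfy
$$\max_l\hat\epsilon_l^2=O_p(\log n),\qquad|\hat c|^2=O_p(K^\gamma).$$

If $A_i$ is the design matrix of group $i$, then
$$\hat c_i^{(b)}-\hat c=A_i^+(V\hat\epsilon)_i+(A_i^+A_i-\mathrm{Id})\hat c .$$
Taking expectations over the multipliers in (9) gives
$$E^*|\hat c_i^{(b)}-\hat c|_*^2\le C\max_l\hat\epsilon_l^2\,(K+\ell\|A_i^+\|_F^2)+C\ell|\hat c|^2=o_p(n).$$
Since $NT^{(b)}\le C|\hat c_1^{(b)}-\hat c_2^{(b)}|_*^2$, we conclude that $T^{(b)}\to0$ in probability. ∎
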